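# On the meta-converse and the two-way assisted classical capacity of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over a finite-dimensional quantum channel when sender and receiver may also hold a classical conversation whose transcript is independent of the message. First, we prove that the regularized $\Upsilon$-information of Wang, Fang and Tomamichel is an exponential strong converse bound for this task, and for communication with classical feedback, over every such channel. It equals the largest difference between mutual information and regularized relative entropy of entanglement that one channel use can produce. Second, we construct codes that come close to this bound. For every unital qubit channel, both the bound and the two-way assisted capacity equal $1-q\log(p/q)+O(q)$ with an absolute constant. Here $p$ is the probability of a Pauli error and $q$ is the probability of a bit flip in the best basis; the unassisted capacity is $1-q\log(1/q)+O(q)$. Third, we show that the conversation strictly increases the classical capacity of the qubit depolarizing channel for all $0<p\le 1/5$. For the $d$-dimensional depolarizing channel with $p\le1-1/d$, the assisted capacity is $\log d-\Theta(p\log d)$.

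## I. Introduction

How much classical information a noisy quantum channel can carry depends on the resources that come with it. Without assistance, the capacity $C$ is the regularized Holevo information [1]. This quantity is hard to evaluate, and much work has gone into upper bounds modelled on the meta-converse of Polyanskiy, Poor and Verdú [2–4].

Wang, Fang and Tomamichel [5] obtained such a bound by testing the channel against all completely positive maps whose outputs lie below one fixed state. Its asymptotic form is the regularized $\Upsilon$-information $\Upsilon^\infty$. They showed that it is tight for erasure channels, and observed numerically that the $\Upsilon$-information exceeds the capacity of the depolarizing channel. Fang and Fawzi [6] derived computable relaxations from the geometric Rényi divergence. Ding et al. [7] proved that these relaxations remain valid with classical feedback. For unassisted codes, the strong converse at $C$ [8, 9] and higher-order asymptotics for depolarizing channels [10] have since been established by other methods.

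We ask whether the gap between $C$ and $\Upsilon^\infty$ reflects rates that some protocol can achieve. We consider the capacity $C_2$ of Bennett, Devetak, Shor and Smolin [11], which allows unlimited two-way classical communication as long as it is independent of the message. They separated $C_2$ from the feedback capacity using specially designed channels. To our knowledge it was open whether this resource helps for the depolarizing channel, where entangled codewords do not [12].

In Section III we prove that $C_2\le\Upsilon^\infty$ for every finite-dimensional channel, with an exponential strong converse that covers all adaptive protocols. The proof also evaluates $\Upsilon^\infty$ as the maximum of $I(A{:}B)-E_R^\infty(A{:}B)$ over single-use inputs. For bipartite states, the difference $I-E_R$ goes back to [13], and related bounds on locally extractable information and common randomness appear in [14–16]. In Section IV we show that the bound is at least as tight as the feedback bounds of [7, 17, 18].

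In Section V we construct two-way assisted codes for Pauli channels. A Pauli error does not affect a measurement in its own eigenbasis. Parties who know the *type* of an error therefore need not find its *position*, and the conversation lets the sender choose her basis after the type is known. This removes the term $p\log(1/p)$ that unassisted codes lose on the depolarizing channel.

In Section VI we combine the two results. We determine $C_2$ up to $O(q)$ for all unital qubit channels, and $\log d-C_2$ up to an absolute factor for depolarizing channels with $p\le1-1/d$. For weak depolarizing noise in a fixed dimension, two-way communication closes all but a vanishing fraction of the gap between $C$ and $\Upsilon^\infty$. We do not determine $C_2$ exactly. Our codes use side messages in both directions, so they do not decide whether feedback alone helps.

## II. Unassisted, feedback-assisted and two-way assisted codes

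All systems are finite-dimensional, logarithms are binary, and $h$ is the binary entropy. A completely positive (CP) map $\mathcal N$ from $A$ to $B$ has Choi matrix $J_{\mathcal N}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. An operator is *separable* if it is a sum of tensor products of positive semidefinite operators.

In a protocol of size $m$ and length $n$, Alice receives a uniform message $M\in\{1,\dots,m\}$. The parties start without shared correlations and use the channel $n$ times. Before, between and after these uses they perform finitely many rounds of local operations and classical communication (LOCC). We write $F$ for the transcript and $\hat M$ for Bob's estimate.

- An *unassisted* code has an empty transcript, and $p_{\rm succ}=\Pr[\hat M=M]$.
- A *feedback-assisted* code has side messages from Bob to Alice only, and again $p_{\rm succ}=\Pr[\hat M=M]$.
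- A *two-way assisted* code has side messages in both directions, and
$$p_{\rm succ}:=\max_Q\sum_{k,f}\min\Big\{\Pr[M=\hat M=k,\,F=f],\ \frac{Q(f)}m\Big\},\tag{1}$$
where $Q$ ranges over probability distributions.

Thus $1-p_{\rm succ}$ in (1) is the variational distance from correct decoding with an independent transcript. If $F$ is exactly independent of $M$, as it will be in our constructions, then (1) equals $\Pr[\hat M=M]$. The capacities $C$, $C_{\rm FB}$ and $C_2$ are the suprema of the rates $\frac1n\log m$ achievable with $p_{\rm succ}\to1$ in the three settings.

Following [5], let $\mathcal V$ be the set of *constant-bounded subchannels*: CP maps $\mathcal M$ for which some state $\xi$ satisfies $\mathcal M(\rho)\le\xi$ for all states $\rho$. An equivalent condition is
$$\operatorname{Tr}SJ_{\mathcal M}\le\operatorname{Tr}S(\mathbb 1\otimes\xi)\quad\text{for all separable }S.\tag{2}$$
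For a state $\rho$ on $A$, put $\omega_\rho=\sqrt\rho\,J_{\mathcal N}\sqrt\rho$. This is the output of $\mathcal N$ on a pure input with reference marginal $\rho$. Then
$$\Upsilon(\mathcal N)=\max_\rho\min_{\mathcal M\in\mathcal V}D\big(\omega_\rho\,\big\|\,\sqrt\rho\,J_{\mathcal M}\sqrt\rho\big),\qquad\Upsilon^\infty(\mathcal N)=\limsup_{n\to\infty}\tfrac1n\Upsilon(\mathcal N^{\otimes n}).$$

The relative entropy of entanglement $E_R(\omega)$ is the minimum of $D(\omega\|\sigma)$ over separable states $\sigma$. Its regularization is $E_R^\infty(\omega)=\lim_n\frac1nE_R(\omega^{\otimes n})=\inf_n\frac1nE_R(\omega^{\otimes n})$. Both are continuous, and [19]
$$|E_R(\omega)-E_R(\omega')|\le\tfrac12\|\omega-\omega'\|_1\log\dim A+2.\tag{3}$$

## III. Meta-converse for two-way assisted classical communication

Define
$$\Gamma(\mathcal N):=\max_\rho\big[I(A{:}B)_{\omega_\rho}-E_R^\infty(\omega_\rho)\big].$$
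In this section and the appendices, constants hidden in $O(\cdot)$ depend only on the dimensions of single-copy systems.

**Theorem 1.** *For every channel $\mathcal N$ we have $\Upsilon^\infty(\mathcal N)=\Gamma(\mathcal N)$. Every feedback-assisted or two-way assisted code with $p_{\rm succ}>0$ satisfies*
$$\log m\le n\Upsilon^\infty(\mathcal N)+O\big(\sqrt{n\ell}+\ell\big),\qquad\ell=\log\frac{n+1}{p_{\rm succ}}.\tag{4}$$
*In particular $C_{\rm FB}$ and $C_2$ are at most $\Upsilon^\infty$, and $p_{\rm succ}$ decays exponentially at every larger rate.*

The proof has three parts. Lemma 2 turns a protocol into a separable operator. Proposition 3 bounds all such operators in terms of $\Gamma$. Lemma 6 shows that no constant-bounded subchannel gives a smaller value.

Call an operator $T\ge0$ on $A^nB^n$ *admissible* if $\operatorname{Tr}TJ_{\mathcal K}^{\otimes n}\le1$ for every channel $\mathcal K$ from $A$ to $B$. The next lemma adapts the conditional independence test of Tyagi and Watanabe [20].

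**Lemma 2.** *For every code as in Theorem 1 and every $\mu\ge1/m$, there is an admissible separable $S$ with*
$$\operatorname{Tr}_{A^n}S\le\mu\mathbb 1,\qquad\operatorname{Tr}SJ_{\mathcal N}^{\otimes n}\ge p_{\rm succ}-\frac1{\mu m}.$$

**Proof.** Once the transcript is fixed, each party applies a fixed sequence of local CP maps. Let $\alpha_{k,f}$ be the transpose of the unnormalized state of the $n$ inputs that Alice's maps produce for $M=k$ and $F=f$, including the prior $1/m$. Let $\beta_{k',f}$ be the effect on the $n$ outputs that Bob's maps define for $\hat M=k'$ and $F=f$. If the protocol is run with any channels $\mathcal K_1,\dots,\mathcal K_n$, the identity $\mathcal K(X)=\operatorname{Tr}_A(X^T\otimes\mathbb 1)J_{\mathcal K}$ gives
$$\Pr[k,k',f]=\operatorname{Tr}(\alpha_{k,f}\otimes\beta_{k',f})(J_{\mathcal K_1}\otimes\dots\otimes J_{\mathcal K_n}).\tag{5}$$
Put $a_f=\sum_k\operatorname{Tr}\alpha_{k,f}$. Inserting constant channels in (5), and using that product states span all operators on $B^n$, we get $\sum_{k',f}a_f\beta_{k',f}=\mathbb 1$.

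Call $(k,f)$ *light* if $\operatorname{Tr}\alpha_{k,f}\le\mu a_f$, and let
$$S=\sum_{(k,f)\text{ light}}\alpha_{k,f}\otimes\beta_{k,f}.$$
This operator is separable, it is admissible by (5), and $\operatorname{Tr}_{A^n}S\le\mu\mathbb 1$.

For each $f$, at most $1/\mu$ pairs are not light. Such pairs contribute at most $1/(\mu m)$ to (1), which proves the last claim for two-way codes. In a feedback-assisted code Alice's maps preserve the trace for each $f$, so $\operatorname{Tr}\alpha_{k,f}=1/m$ and every pair is light. ∎

**Proposition 3.** *Let $T$ be admissible, and let $S\ge T$ be separable with $\operatorname{Tr}_{A^n}S\le\mu\mathbb 1$. If $\operatorname{Tr}TJ_{\mathcal N}^{\otimes n}\ge2^{-\ell}$ and $\ell\ge\log(n+1)$, then*
$$\log(1/\mu)\le n\Gamma(\mathcal N)+O\big(\sqrt{n\ell}+\ell\big).$$

We use two lemmas, proved in the appendices. The first replaces admissibility by an i.i.d. input at polynomial cost. For an isometry $W:A\to BE$, write $|W\rangle=\sum_i|i\rangle\otimes W|i\rangle$.

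**Lemma 4.** *Let $t$ lie in the symmetric subspace of $(ABE)^{\otimes n}$, with $|\langle t|W^{\otimes n}\rangle|\le1$ for all isometries $W$. For every isometry $V$ there are a state $\rho$ on $A$, a projector $\Pi$ on $A^n$ and a number $1\le\gamma\le(n+1)^{O(1)}$ such that*
$$\Pi\rho^{\otimes n}=2^{-nH(\rho)}\Pi,\qquad\|\Pi t\|\le\gamma\,2^{-nH(\rho)/2},\qquad|\langle t|\Pi|V^{\otimes n}\rangle|\ge\gamma^{-1}|\langle t|V^{\otimes n}\rangle|.$$

**Lemma 5.** *Let $\psi$ be a unit vector in $ABE$ with marginal $\omega$ on $AB$, and let $\ell\ge\log(n+1)$. Suppose that $\|u\|\le1$, that $|\langle\psi^{\otimes n}|u\rangle|\ge2^{-\ell}$, and that $|u\rangle\langle u|\le S\otimes\mathbb 1_{E^n}$ with $S$ separable across $A^n{:}B^n$. Then*
$$E_R(\omega^{\otimes n})+nH(A|B)_\omega\le\log\|\operatorname{Tr}_{A^n}S\|_\infty+O\big(\sqrt{n\ell}+\ell\big).$$

**Proof of Proposition 3.** Let $V$ be a Stinespring isometry of $\mathcal N$ with $\dim E=\dim A\dim B$. Put $P=\operatorname{Tr}TJ_{\mathcal N}^{\otimes n}$ and $t=P^{-1/2}\,T|V^{\otimes n}\rangle$. Then $\langle t|V^{\otimes n}\rangle=\sqrt P$, and the Cauchy–Schwarz inequality gives
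$$|t\rangle\langle t|\le T\otimes\mathbb 1\le S\otimes\mathbb 1.$$
By admissibility, $|\langle t|W^{\otimes n}\rangle|\le1$ for every isometry $W$.

Now average $t$ and $S$ over all permutations of the $n$ copies. The overlaps with the vectors $|W^{\otimes n}\rangle$ do not change. The operator $S$ stays separable and keeps its partial trace bound. By convexity, $|t\rangle\langle t|\le S\otimes\mathbb 1$ still holds.

Take $\rho,\Pi,\gamma$ from Lemma 4, and set
$$\psi=\sqrt\rho\,|V\rangle,\qquad u=\gamma^{-1}2^{nH(\rho)/2}\,\Pi t.$$
Then $\psi$ purifies $\omega_\rho$, and
$$\|u\|\le1,\qquad|\langle\psi^{\otimes n}|u\rangle|\ge\gamma^{-2}\sqrt P\ge2^{-O(\ell)},\qquad|u\rangle\langle u|\le2^{nH(\rho)}\,\Pi S\Pi\otimes\mathbb 1.$$
The operator $\Pi S\Pi$ is separable and $\operatorname{Tr}_{A^n}\Pi S\Pi\le\mu\mathbb 1$. Lemma 5 therefore gives
$$\log(1/\mu)\le nI(A{:}B)_{\omega_\rho}-E_R(\omega_\rho^{\otimes n})+O\big(\sqrt{n\ell}+\ell\big).$$
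The claim follows from $E_R(\omega_\rho^{\otimes n})\ge nE_R^\infty(\omega_\rho)$. ∎

**Lemma 6.** *For every channel $\mathcal N$, state $\rho$ and $\mathcal M\in\mathcal V$,*
$$D\big(\omega_\rho\,\big\|\,\sqrt\rho\,J_{\mathcal M}\sqrt\rho\big)\ge I(A{:}B)_{\omega_\rho}-E_R(\omega_\rho).$$

**Proof.** Restrict $A$ to the support of $\rho$. Let $\tau=\sqrt\rho\,J_{\mathcal M}\sqrt\rho$, let $\xi$ be a state bounding $\mathcal M$, put $X=\rho\otimes\xi$, and let $\sigma$ be a separable state. We may assume that $\tau$, $X$ and $\sigma$ are positive definite. Indeed, mixing $\mathcal M$ and $\sigma$ with a fraction $\delta$ of white noise raises $D(\omega_\rho\|\tau)$ and $D(\omega_\rho\|\sigma)$ by at most $-\log(1-\delta)$ each.

Lieb's triple matrix inequality, in the form given in [21], states that
$$\operatorname{Tr}e^{\ln\tau-\ln X+\ln\sigma}\le\int\beta_0(s)\operatorname{Tr}\big[\tau\,X^{-\frac{1+is}2}\sigma X^{-\frac{1-is}2}\big]\,ds$$
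for a fixed probability density $\beta_0$. Since $X$ is a product, the operator multiplying $\tau$ is separable. By (2), replacing $\tau$ with $X$ can only increase the trace, and the trace then equals $1$. The Gibbs variational principle now gives
$$D(\omega_\rho\|\tau)+D(\omega_\rho\|\sigma)\ge D(\omega_\rho\|X)\ge I(A{:}B)_{\omega_\rho}.$$
It remains to minimize over $\sigma$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\mu=2/(mp_{\rm succ})$, and then Proposition 3 with $T=S$. This proves (4) with $\Gamma$ in place of $\Upsilon^\infty$. Lemma 6, applied to $\mathcal N^{\otimes n}$ and $\rho^{\otimes n}$, gives $\Upsilon^\infty\ge\Gamma$.

For the opposite inequality we first note that, for $T\ge0$,
$$\max_{\mathcal M\in\mathcal V}\operatorname{Tr}TJ_{\mathcal M}=\min\{\mu:\ S\text{ separable},\ S\ge T,\ \operatorname{Tr}_{A^n}S\le\mu\mathbb 1\}.\tag{6}$$
By (2), the two sides are dual conic programs, with multipliers $J_{\mathcal M}$ and $\xi$ for the two inequalities. Slater's condition holds with $S$ a large multiple of the identity.

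Fix any state $\rho_n$ on $A^n$ and put $\omega=\sqrt{\rho_n}J_{\mathcal N}^{\otimes n}\sqrt{\rho_n}$. Consider the tests $0\le X\le\mathbb 1$ with $\operatorname{Tr}X\omega\ge1/(n+1)$. For each of them, $T=\sqrt{\rho_n}X\sqrt{\rho_n}$ is admissible. By Proposition 3, the value of (6) is then at least $2^{-R}$, where $R=n\Gamma+O(\sqrt{n\log(n+1)})$. By the minimax theorem, one $\mathcal M\in\mathcal V$ achieves this for all these tests.

Let $\tau$ be the output, on the same input, of the map $\frac12\mathcal M+\frac12(\dim B)^{-n}\mathcal N^{\otimes n}\in\mathcal V$. Then
$$\operatorname{Tr}(\omega-y\tau)_+\le\frac1{n+1}\quad\text{for }y\ge2^{R+1},$$
and the left side vanishes for $y\ge2(\dim B)^n$. Frenkel's formula [22] for two states reads
$$D(\omega\|\tau)=\log e\int_1^\infty\Big(\frac{\operatorname{Tr}(\omega-y\tau)_+}y+\frac{\operatorname{Tr}(\tau-y\omega)_+}{y^2}\Big)dy.$$
We apply it after normalizing $\tau$ on one extra dimension, which changes neither $D$ nor the first term. The result is $D(\omega\|\tau)\le R+O(1)$, uniformly in $\rho_n$. Hence $\Upsilon^\infty\le\Gamma$. ∎

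## IV. Comparison with known converse bounds

Let $\mathcal V_\beta\subseteq\mathcal V$ be the semidefinite-representable subset introduced in [5]. Define $\Upsilon_\beta$ like $\Upsilon$, with $\mathcal V_\beta$ in place of $\mathcal V$. Let $C_E=\max_\rho I(A{:}B)_{\omega_\rho}$ be the entanglement-assisted capacity.

**Proposition 7.** *For every channel $\mathcal N$,*
$$\Upsilon^\infty(\mathcal N)\le\min\Big\{C_E(\mathcal N),\ \max_\rho H(\mathcal N(\rho)),\ \Upsilon_\beta(\mathcal N)\Big\}.$$
*Hence all three quantities are exponential strong converse bounds for $C_{\rm FB}$ and $C_2$.*

**Proof.** The first bound, already in [5], follows from $E_R^\infty\ge0$. The second follows from $E_R^\infty\ge H(A)-H(AB)$ [23]. For the third, $\mathcal V_\beta$ is closed under tensor products because $\beta$ is submultiplicative [4]. Apply Lemma 6 to $\mathcal N^{\otimes n}$, $\rho^{\otimes n}$ and $\mathcal M^{\otimes n}$ with $\mathcal M\in\mathcal V_\beta$, divide by $n$, and let $n\to\infty$. ∎

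The first two quantities are the feedback bounds of Bowen [17] and of Ding, Quek, Shor and Wilde [18]. The third is at most the Rényi bounds of [6, 7], since those divergences dominate the relative entropy.

**Remark.** The full set $\mathcal V$ is not closed under tensor products. For $d\ge3$, the map $X\mapsto(\operatorname{Tr}(X)\mathbb 1-X^T)/d$ lies in $\mathcal V$. Its tensor square sends the maximally entangled state to an operator of norm $(2-2/d)/d^2>d^{-2}$, and by covariance no state bounds all outputs. We therefore do not use the subadditivity of $\Upsilon$ for covariant channels asserted in [5].

## V. Two-way assisted codes for Pauli channels

Write $d\ge2$ as a product of primes $r_1\cdots r_s$, with repetitions allowed. The tensor products $W_g$ of the corresponding Weyl operators are indexed by $G=\prod_i\mathbb Z_{r_i}^2$. They satisfy $W_gW_e=[g,e]\,W_eW_g$, where $[\cdot,\cdot]$ is a nondegenerate alternating bicharacter. We use the same notation on $G^k$.

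A subgroup $\Lambda\subseteq G^k$ is *Lagrangian* if it equals its commutant $\Lambda^\perp$, in which case $|\Lambda|=d^k$. Every element lies in a Lagrangian subgroup. Every subgroup is generated by elements of prime order.

A *Pauli channel* applies $W_e$ with probability $\pi(e)$.

**Theorem 8.** *Let $\mathcal N$ be a Pauli channel in dimension $d$, and let $\Lambda_0\subset G$ be Lagrangian. Put $p=\Pr[e\ne0]$ and $q=\Pr[e\notin\Lambda_0]$, and assume $q>0$. Then*
$$C_2(\mathcal N)\ge\log d-q\Big(\log\frac pq+4\log d+12\Big).$$

We first reduce the coding problem to a classical search problem. A *parity tree* on $k$ uses is a decision tree that examines an error $e\in G^k$. A query is an element $g\in G^k$ of prime order, and its answer is $[g,e]$. Along every path we require that:

- the queries commute;
- no query lies in the subgroup generated by the earlier ones;
- at the leaf, the queries generate a Lagrangian subgroup.

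Let $H_{\rm leaf}$ be the entropy of the leaf reached when $e\sim\pi^{\otimes k}$.

The next lemma uses the bilateral parity checks of entanglement distillation [24], whose adaptive versions were studied in [25]. The idea of measuring Alice's reference only after hearing from Bob comes from [11].

**Lemma 9.** *Every parity tree gives $C_2(\mathcal N)\ge\log d-H_{\rm leaf}/k$. The codes use the channel only to send halves of maximally entangled states, and their transcript is exactly independent of the message.*

**Proof.** Alice sends halves of $Nk$ maximally entangled states, grouped into $N$ blocks. A block with error $e$ is in the state $(\mathbb 1\otimes W_e)|\Phi\rangle$.

For a query $g$ of order $r$, choose the phase of $W_g$ so that $W_g^r=\mathbb 1$. Alice measures $W_g^T$ and Bob measures $W_g$. Their outcomes in $\mathbb Z_r$ are $u$ and $u+s$, where $s$ encodes $[g,e]$. Given $e$ and all earlier outcomes, $u$ is uniform. To see this, note that Alice's current state is a linear combination of the $W_a^T$ with $a$ generated by earlier queries, and that $\operatorname{Tr}W_aW_g^j=0$ for $0<j<r$.

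Fix $\delta>0$. Let $P(\nu)$ be the probability of reaching the node $\nu$, and let $r_\nu$ be the order of its query. The parties process the internal nodes from the root downwards. At $\nu$ they take
$$N_\nu=\lfloor(1-\delta)^{\operatorname{depth}\nu}NP(\nu)\rfloor$$
of the blocks that have arrived there, and abort if there are too few. They use a linear code over $\mathbb Z_{r_\nu}$ of length $N_\nu$ and asymptotic rate $\max\{0,\log r_\nu-H(s|\nu)-\delta\}$. Such codes have vanishing error under syndrome decoding for this additive noise [26].

Both parties measure the query on the chosen blocks. Alice encodes a fresh part of her message as a codeword $\mathbf c$ and announces $\mathbf u+\mathbf c$. Bob subtracts his outcomes and obtains $\mathbf c-\mathbf s$. He computes the syndrome estimate $\hat{\mathbf s}$, which depends on $\mathbf s$ alone, uses it to decode $\mathbf c$, and announces it. The blocks then move to the children indicated by $\hat{\mathbf s}$.

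When blocks are routed by their true answers, the answers at each node are i.i.d. The law of large numbers and a union bound over the finitely many nodes show that the probability of an abort or a decoding error tends to zero.

The orders of the queries on a path multiply to $d^k$. As $\delta\to0$, the number of message bits per block therefore tends to
$$\sum_\nu P(\nu)\big(\log r_\nu-H(s|\nu)\big)=k\log d-H_{\rm leaf}.$$

Finally, condition on all the errors. This fixes all of Bob's announcements and all measurement choices, whatever the message. Alice's announcements are then independent and uniform. So the transcript is independent of the message. ∎

**Proof of Theorem 8.** Coding without assistance in the joint eigenbasis of $\Lambda_0$ loses at most
$$h(q)+q\log d\le q\big(\log(p/q)+\log(ed/p)\big)$$
bits per use, where $e$ inside a logarithm denotes Euler's number. This proves the claim if $p>2^{-8}d^{-2}$. From now on assume $p\le2^{-8}d^{-2}$.

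*The queries.* Choose $k=d\,2^b$ with $\kappa:=kp\in(1/16,1/8]$. Divide the $k$ sites into $2^b$ *cells* of $d$ sites each. For a set $R$ of cells, let $e(R)\in G$ be the sum of the errors in these cells. For $g\in G$, let $g^R\in G^k$ equal $g$ on their sites and $0$ elsewhere. Then
$$[g^R,e]=[g,e(R)],\qquad[g^R,g'^{R'}]=[g,g']^{d|R\cap R'|}=1.$$
So all these queries commute. Letting $g$ run through generators of $G$ reveals $e(R)$. Letting it run through generators of a Lagrangian $\Lambda$ reveals exactly $e(R)$ modulo $\Lambda$. Queries generated by earlier ones are skipped.

*The tree.* We use two procedures on dyadic intervals $Y$ of cells. The second is a splitting algorithm of the kind used for multiple access [27].

- Check$(Y,\Lambda)$: go through the subsets $R\subseteq Y$ in a uniformly random order, querying $e(R)$ modulo $\Lambda$. Stop and *fail* at the first nonzero answer. If there is none, assign $\Lambda_j:=\Lambda$ to every cell $j\in Y$.
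- Resolve$(Y)$: query $e(Y)$, choose a Lagrangian $\Lambda\ni e(Y)$ by a fixed rule, and run Check$(Y,\Lambda)$. If it fails, run Resolve on both halves of $Y$.

We start with Check(all cells, $\Lambda_0$), and run Resolve(all cells) if it fails. Different checks use independent orders.

A check inside Resolve$(Y)$ can fail only if at least two cells of $Y$ contain errors. The procedure therefore terminates with $e(\{j\})\in\Lambda_j$ for every cell $j$.

If a check fails, some cell $j\in Y$ has $e(\{j\})\notin\Lambda$. Pairing $R$ with $R\triangle\{j\}$ shows that at least half of the subsets give a nonzero answer. So a failing check stops after at most two subsets on average.

Let $\Sigma$ be the subgroup generated by the queries made so far. Let $L=\prod_j\Lambda_j^d$, which is Lagrangian in $G^k$. We finish by querying generators of $L\cap\Sigma^\perp$. This completes a parity tree, because the modular law gives
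$$\big(\Sigma+(L\cap\Sigma^\perp)\big)^\perp=\Sigma^\perp\cap(L+\Sigma)=\Sigma+(L\cap\Sigma^\perp).$$
Call a cell *crowded* if it contains at least two errors. In every other cell $j$, all errors lie in $\Lambda_j$. The final answers therefore depend only on the earlier answers and the errors in crowded cells.

*The entropy.* Let $\iota$ be the indicator that some error lies outside $\Lambda_0$, so that $\mathbb E\iota\le kq\le1/8$. If $\iota=0$, all answers are trivial. Let $N_1$ be the number of dyadic intervals containing at least two errors, and let $N_2$ be the number of crowded cells.

We bound the entropy of the leaf, conditioned on the random orders, by $H(\iota)$ plus the expected length of a description of the leaf when $\iota=1$. Lengths need not be integers, since only Kraft's inequality is used.

A failed check is described by its stopping position in unary and its nonzero answer. This takes at most $2+\log d$ bits on average. We describe the following items in turn.

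1. The initial check, the total sum of errors, and whether the next check fails. With the flag for the initial check, this takes at most $4+3\log d$ bits on average.
2. For each failure inside Resolve: the failed check, the sum over the left half, and whether the checks on the two halves fail. The sum over the right half is then determined. This again takes at most $4+3\log d$ bits on average, and occurs at most $N_1$ times.
3. The number of crowded cells in unary, with their positions and error patterns. This takes $1+N_2(1+b+2d\log d)$ bits.

Condition on an error outside $\Lambda_0$ at a given site. The interval of depth $t$ containing that site has another error with probability at most $\kappa2^{-t}$. Any other interval of depth $t$ has two errors with probability at most $(\kappa2^{-t})^2/2$. Summing over intervals and then over sites gives
$$\mathbb E[\iota N_1]\le kq(2\kappa+\kappa^2)\le\tfrac{17}{64}kq,\qquad\mathbb E[\iota N_2]\le kq\,dp\,(1+\kappa/2).$$

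Since $1+b\le\log\frac1{dp}$, $dp\le2^{-9}$ and $d^2p\le2^{-8}$, item 3 contributes at most $kq(1.02+0.01\log d)$. Also
$$H(\iota)\le kq\log\frac e{kq}\le kq\Big(\log\frac pq+\log(16e)\Big).$$
Hence, for some fixed choice of the orders,
$$\frac{H_{\rm leaf}}{kq}\le\log\frac pq+\log(16e)+\frac{81}{64}(4+3\log d)+1.02+0.01\log d\le\log\frac pq+4\log d+12.$$
Lemma 9 completes the proof. ∎

## VI. Analysis for unital qubit and depolarizing channels

We first evaluate the converse. For isotropic states, bounds of this type are known from [15, 16], and for feedback over the depolarizing channel from [7].

**Lemma 10.** *Let $\mathcal N$ be a Pauli channel with $0<p\le1-1/d$, and let $\pi'$ be the distribution of $e$ conditioned on $e\ne0$. Then*
$$\Upsilon^\infty(\mathcal N)\le\log d+p\log(d-1)-pH(\pi').$$

**Proof.** Let $\mathcal M=\sum_gw_gW_g(\cdot)W_g^\dagger$, with $w_0=a:=(1-p)/d$ and $w_g=b:=p/(d(d-1))$ for $g\ne0$. The assumption on $p$ gives $a\ge b$.

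The partial transpose of $J_{\mathcal M}$ is $(a-b)\mathbb F+bd\,\mathbb 1$, where $\mathbb F$ is the swap. Its operator norm is $a+b(d-1)=1/d$. Hence $J_{\mathcal M}^{\otimes n}$ has expectation at most $d^{-n}$ in every product state of $A^n{:}B^n$, and $\mathcal M^{\otimes n}\in\mathcal V$.

By data processing, $\Upsilon(\mathcal N^{\otimes n})\le nD(\pi\|w)$, and $D(\pi\|w)$ is the stated expression. ∎

### A. Unital qubit channels

Up to unitaries at the input and output, a unital qubit channel applies $\mathbb 1,Z,X,Y$ with probabilities $p_0\ge p_1\ge p_2\ge p_3$. Put $p=1-p_0$ and $q=p_2+p_3$. Then $C=1-h(q)$ [12]. If $q=0$, then $C=C_2=\Upsilon^\infty=1$.

**Theorem 11.** *For every unital qubit channel with $q>0$,*
$$1-q\log\frac pq-16q\ \le\ C_2\ \le\ \Upsilon^\infty\ \le\ 1-q\log\frac pq.$$
*Consequently $C_2-C=q\log(1/p)+O(q)$ with an absolute constant.*

**Proof.** The first two inequalities are Theorems 8 and 1. For the third, we use $p_1\ge q/2$ and $q\le1/2$ to get
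$$pH(\pi')\ge q\log\frac pq+p_1\log\Big(1+\frac q{p_1}\Big)\ge q\log\frac pq+\frac q2\log3\ge q\log\frac pq+q^2.$$
If $p\le1/2$, the claim follows from Lemma 10. Otherwise $0<2p-1\le q$, because $p_1\le(1-q)/2$. Using $1-h(p)\le(2p-1)^2$, we find
$$\Upsilon^\infty\le C_E=2-h(p)-pH(\pi')\le1+q^2-pH(\pi')\le1-q\log\frac pq.$$
The last statement follows from $0\le h(q)-q\log(1/q)\le q\log e$. ∎

Since $p/q\ge3/2$, the ratio $(1-C_2)/(1-\Upsilon^\infty)$ is bounded by an absolute constant on this class. It tends to $1$ as the bias $p/q$ grows.

### B. Depolarizing channels

The depolarizing channel $\mathcal D_p$ is the Pauli channel with uniform $\pi'$. For $p\le1-1/d$ its unassisted capacity is $\log d-h(q)-q\log(d-1)$, where $q=pd/(d+1)$ [12].

**Theorem 12.** *For all $d\ge2$ and $0<p\le1-1/d$,*
$$\log d-p(4\log d+12)\ \le\ C_2(\mathcal D_p)\ \le\ \Upsilon^\infty(\mathcal D_p)=\log d-p\log(d+1).\tag{7}$$
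*For $d=2$ and $0<p\le1/5$ we have $C_2(\mathcal D_p)>C(\mathcal D_p)$.*

**Proof.** The lower bound in (7) follows from Theorem 8 and $q\log(p/q)\le(p-q)\log e$. Lemma 10 gives $\Upsilon^\infty\le\log d-p\log(d+1)$.

For equality, take $\rho$ maximally mixed in Theorem 1. Then $I(A{:}B)=2\log d-h(p)-p\log(d^2-1)$. The separable isotropic state of fidelity $1/d$ gives $E_R^\infty\le\log d-h(p)-p\log(d-1)$. The difference of these two expressions is the stated value.

For the last claim we use the following parity tree on four qubits.

1. Query $Z^{\otimes4}$. If the answer is trivial, query $Z_1$, $Z_2$ and $Z_3$.
2. Otherwise query $X^{\otimes4}$. This determines whether the sum of the four errors is $P=X$ or $P=Y$. Then query $P_1P_2$ and $P_1P_3$.

Put
$$x=\frac p{3(1-p)},\qquad w=\frac{4x^2}{1+2x+5x^2},\qquad\theta=\frac{3x(1+x)}{1+2x+5x^2}.$$
The second branch has probability $\frac12\big(1-(1-4p/3)^4\big)$.

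We compare with the tree that always continues with $Z_1,Z_2,Z_3$, which has $H_{\rm leaf}=4h(q)$ and achieves $C$. In the second branch there are three bit flips with probability $w$, and one otherwise. That tree therefore spends $2+h(w)$ further bits there.

Our tree spends at most one bit on $P$. By symmetry, suppose $P=X$. In units of $(1-p)^4$, this event has probability
$$\tfrac14\big((1+3x)^4-(1-x)^4\big)=4x(1+x)(1+2x+5x^2).$$
The last two answers are both trivial exactly when all errors lie in $\{\mathbb 1,X\}$ or all lie in $\{Y,Z\}$. Within the event $P=X$, and in the same units, this has probability
$$4x+4x^3+8x^4=4x(1+x)(1-x+2x^2).$$
The ratio of the two probabilities is $1-\theta$. So these two answers have entropy at most $\varphi(\theta):=h(\theta)+\theta\log3$. Lemma 9 yields
$$C_2(\mathcal D_p)\ge C(\mathcal D_p)+\frac{1-(1-4p/3)^4}8\,\big(1+h(w)-\varphi(\theta)\big).\tag{8}$$

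The condition $p\le1/5$ means $x\le1/12$. Both $h(w)$ and $\varphi(\theta)$ increase with $x$ on this range, so the following endpoint values show that the gain is positive.

| Range of $x$ | Upper bound on $\varphi(\theta)$ | Lower bound on $1+h(w)$ |
|---|---|---|
| $(0,1/15]$ | $\varphi(12/65)<0.983$ | $1$ |
| $[1/15,1/13]$ | $\varphi(21/100)<1.075$ | $1+h(1/65)>1.114$ |
| $[1/13,1/12]$ | $\varphi(39/173)<1.128$ | $1+h(1/50)>1.141$ |

This completes the proof. ∎

For example, at $p=0.05$ the qubit channel has $C<0.790$ and $C_2>0.808$. For fixed $d$, Eq. (7) gives $(C_2-C)/(\Upsilon^\infty-C)\to1$ as $p\to0$.

The effect is not special to Pauli noise.

**Corollary 13.** *Let $\mathcal R$ be a channel on a system of dimension $d\ge2$ with positive definite Choi matrix, and let $\mathcal N_t=(1-t)\,\mathrm{id}+t\mathcal R$. As $t\to0$,*
$$\log d-C_2(\mathcal N_t)=\Theta(t),\qquad\log d-C(\mathcal N_t)=\Theta\big(t\log(1/t)\big).$$

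**Proof.** Twirling with publicly chosen elements of a finite unitary 2-design turns $\mathcal N_t$ into $\mathcal D_p$ with $p\le t$. By (7), $\log d-C_2=O(t)$. Coding in any basis gives $\log d-C=O(t\log(1/t))$ by Fano's inequality.

Conversely, $\mathcal R$ contains the completely depolarizing channel with some weight $c>0$. Hence $\mathcal N_t=\mathcal D_{p'}\circ\mathcal K$ for a channel $\mathcal K$ and $p'=ct(1-d^{-2})$. Neither capacity of $\mathcal N_t$ exceeds that of $\mathcal D_{p'}$, which gives the matching bounds. ∎

The meta-converses of [3, 5] can be sharpened by allowing only tests $X$ with $0\le X\le\mathbb 1$ and $0\le X^{T_B}\le\mathbb 1$. Let $R_{\rm PPT}(\mathcal N,\varepsilon)$ be the resulting bound of [5]. It is defined like $\Upsilon$, with $D$ replaced by the hypothesis testing relative entropy at error $\varepsilon$, restricted to such tests. Our codes show that this restriction does not close the gap.

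**Corollary 14.** *For the qubit depolarizing channel with $0<p\le1/5$ and every $\varepsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\tfrac1nR_{\rm PPT}(\mathcal D_p^{\otimes n},\varepsilon)>C(\mathcal D_p).$$
*The same holds if only LOCC tests are allowed.*

**Proof.** Apply Lemma 2 with $\mu=n/m$ to the codes behind (8). Their channel input is maximally entangled, so $X=2^nS$ is an LOCC test on $n$ copies of the normalized Choi state. It runs the protocol and accepts if $\hat M=M$ and $(M,F)$ is light. Every LOCC test satisfies the partial transpose constraint.

The test accepts the true state with probability at least $p_{\rm succ}-1/n\to1$. By (2), its weight on the output of any $\mathcal M\in\mathcal V$ is at most $n/m$. Hence the bound is at least $\log m-\log n$ for all large $n$. ∎

## Appendix A: Proof of Lemma 4

The argument is in the spirit of the postselection technique [28] and the parallelization of covariant networks [29].

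We use the following standard facts [30]. Schur–Weyl duality gives $A^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda^A\otimes\mathcal P_\lambda$, with isotypic projectors $P_\lambda$. The number of diagrams $\lambda$ and the dimensions $\dim\mathcal Q_\lambda^A$ are at most $(n+1)^{O(1)}$, while
$$\dim\mathcal P_\lambda\ge2^{nH(\lambda/n)}(n+1)^{-O(1)}.$$
The symmetric subspace of $(ABE)^{\otimes n}$ has dimension $D_n\le(n+1)^{O(1)}$. Under $U(A)\times U(BE)$ it decomposes without multiplicity as $\bigoplus_\lambda\mathcal Q_\lambda^A\otimes\mathcal Q_\lambda^{BE}$, and $P_\lambda$ selects the summand $\lambda$.

Let $\Omega=\int|W\rangle\langle W|^{\otimes n}dW$, integrated over Haar-random isometries. By Schur's lemma, $\Omega$ is a scalar on each summand. Since $\operatorname{Tr}_{BE}|W\rangle\langle W|=\mathbb 1_A$, we have
$$\operatorname{Tr}P_\lambda\Omega=\operatorname{Tr}_{A^n}P_\lambda\ge\dim\mathcal P_\lambda.$$
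So this scalar is at least $\dim\mathcal P_\lambda/D_n$. The hypothesis gives $\langle t|\Omega|t\rangle\le1$, and therefore
$$\|P_\lambda t\|^2\le\frac{D_n}{\dim\mathcal P_\lambda}\le(n+1)^{O(1)}\,2^{-nH(\lambda/n)}.\tag{9}$$

Let $\Pi_\lambda\le P_\lambda$ project onto the highest weight vectors, and put $\Pi_{\lambda,U}=U^{\otimes n}\Pi_\lambda U^{\dagger\otimes n}$. By Schur's lemma,
$$\mathbb 1=\sum_\lambda\dim\mathcal Q_\lambda^A\int\Pi_{\lambda,U}\,dU.$$
Hence some $\Pi=\Pi_{\lambda,U}$ satisfies $|\langle t|\Pi|V^{\otimes n}\rangle|\ge(n+1)^{-O(1)}|\langle t|V^{\otimes n}\rangle|$.

Take $\rho=U\operatorname{diag}(\lambda/n)U^\dagger$. A vector of weight $\lambda$ is a combination of basis strings of type $\lambda$, so $\Pi\rho^{\otimes n}=2^{-nH(\rho)}\Pi$. The norm bound follows from (9) and $\Pi\le P_\lambda$. ∎

## Appendix B: Proof of Lemma 5

This lemma is a quantitative relative of the generalized quantum Stein's lemma [31]. The idea of amplifying a small overlap with an inexpensive approximation of a product projector is taken from [9, 32]. Those works use polynomials, and we use a contour integral.

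For $v\in(ABE)^{\otimes n}$ define
$$\|v\|_s:=\min\big\{\sqrt{\operatorname{Tr}Y}:\ Y\text{ separable},\ \operatorname{Tr}_{E^n}|v\rangle\langle v|\le Y\big\}.$$
This is a norm, because $|v+v'\rangle\langle v+v'|\le(1+x)|v\rangle\langle v|+(1+x^{-1})|v'\rangle\langle v'|$ for all $x>0$. For a unit vector, $E_R(\operatorname{Tr}_{E^n}|v\rangle\langle v|)\le\log\|v\|_s^2$.

*Step 1: truncation.* Put $\eta=2^{-2\ell-4}$. The self-information of a distribution on a fixed finite alphabet is sub-exponential, uniformly in the distribution. By Bernstein's inequality, we can choose $\Delta=O(\sqrt{n\ell}+\ell)$ with $2^{-\Delta}\le\eta$ and the following property. For $K\in\{B,E\}$, the eigenvalues of $\psi_K^{\otimes n}$ outside $[2^{-nH(K)-\Delta},2^{-nH(K)+\Delta}]$ have total weight at most $\eta$. Let $P$ be the spectral projector of $\psi_B^{\otimes n}$ for this interval. Its rank is at most $2^{nH(B)+\Delta}$.

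The hypothesis on $u$ allows us to write $u=S^{1/2}w$ with $\|w\|\le1$. Let $Q$ be the spectral projector of the $E^n$ marginal of $w$ for the eigenvalues at most $2^{-nH(E)+2\Delta}$. Then $\mathbb 1-Q$ has rank at most $2^{nH(E)-2\Delta}$, so
$$\operatorname{Tr}(\mathbb 1-Q)\psi_E^{\otimes n}\le\eta+2^{-\Delta}\le2\eta.$$
It follows that $\|(\mathbb 1-PQ)\psi^{\otimes n}\|\le\sqrt{3\eta}\le2^{-\ell-1}$.

Set $v=PQu$ and $c=\langle\psi^{\otimes n}|v\rangle$. Then $\|v\|\le1$ and $|c|\ge2^{-\ell-1}$. The marginals of $Qw$ on $A^nB^n$ and on $E^n$ have the same nonzero eigenvalues. Hence
$$\operatorname{Tr}_{E^n}|v\rangle\langle v|\le2^{-nH(E)+2\Delta}PSP.$$
The right side is separable and $H(E)=H(AB)$, so
$$\log\|v\|_s^2\le-nH(A|B)+\log\|\operatorname{Tr}_{A^n}S\|_\infty+3\Delta.\tag{10}$$

*Step 2: amplification.* Let $\Psi_i$ be the projector $|\psi\rangle\langle\psi|$ acting on the $i$-th copy. For any vector $v'$, if $\operatorname{Tr}_{E^n}|v'\rangle\langle v'|\le Y$, then
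$$\operatorname{Tr}_{E^n}\Psi_i|v'\rangle\langle v'|\Psi_i\le\mathbb 1_{A_iB_i}\otimes\operatorname{Tr}_{A_iB_i}Y.$$
So $\Psi_i$ increases $\|\cdot\|_s$ by a factor of at most $a:=\sqrt{\dim A\dim B}$.

Define
$$L_z=\prod_{i=1}^n\big(z\mathbb 1+(1-z)\Psi_i\big).$$
Then $L_0v=c\,\psi^{\otimes n}$. For $z=e^{i\phi}$ with $|\phi|\le\pi$, the operator $L_z$ is unitary and
$$\|L_zv\|_s\le(1+a|\phi|)^n\|v\|_s\le e^{an|\phi|}\|v\|_s.$$

Put $b=2\ell+2$ and $\phi_0=\min\{1,\sqrt{b/n}\}$. Let $g$ be the outer function on the unit disc with boundary modulus
$$|g(e^{i\phi})|=\begin{cases}2^{b(\pi/\phi_0-1)},&|\phi|\le\phi_0,\\2^{-b},&\text{otherwise.}\end{cases}$$
It is bounded and analytic. The mean of $\log|g|$ on the circle is zero, so we may take $g(0)=1$. The mean value property gives
$$\psi^{\otimes n}=\frac1c\int_{-\pi}^{\pi}g(e^{i\phi})\,L_{e^{i\phi}}v\,\frac{d\phi}{2\pi}.$$

Let $y$ be the contribution of the arc $|\phi|\le\phi_0$. Then
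$$\|y-\psi^{\otimes n}\|\le2^{\ell+1-b}\le\frac1{2(n+1)},\qquad\|y\|_s\le2^{\ell+1+\pi b/\phi_0}e^{an\phi_0}\|v\|_s.$$
In particular $\|y\|\ge1/2$, and the normalized vector $y/\|y\|$ is within trace distance $1/(2(n+1))$ of $\psi^{\otimes n}$. By (3),
$$E_R(\omega^{\otimes n})\le\log\|y\|_s^2+O(1)\le\log\|v\|_s^2+O\big(\sqrt{n\ell}+\ell\big).$$
Together with (10), this proves the lemma. ∎
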